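# The Size of Numerical Effects in Sound Counting Abstractions for Navigation

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized planning problems are often solved through numerical abstractions whose variables count tuples of objects. Cui, Kuang and Liu verify such abstractions automatically when refinements are iteration-free and every numerical effect is ±1. In this paper, we determine the cost of the second restriction for the problem of walking to a target in an undirected graph that carries no order or numbers. We keep refinements iteration-free and let a variable count any isomorphism-invariant set of vertex tuples. For every minor-closed class of graphs, we find how large the effects of a sound and solvable abstraction must be. Size 1 is possible exactly when the class omits a theta graph. Bounded size is possible exactly when it omits a series-parallel graph, and then size 2 suffices. On every other proper class, including the planar graphs, size $O(n^\varepsilon)$ is possible for every $\varepsilon>0$ and size $n^{o(1)}$ is not, where $n$ is the number of vertices. On all graphs the optimal size is $\Theta(n)$. The lower bounds hold whatever logic defines the features, and the upper bounds use polynomial-time features. Finally, graphs of degree at most 6 admit a ±1 abstraction, but none in which every counted set changes by at most one tuple per action.

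## 1 Introduction

A generalized plan solves a whole family of planning instances. For example, "while not at the target, move to a neighbor that is closer to it" solves navigation on every connected road map. Since the family is infinite, such a plan cannot be certified by testing it.

A common way to obtain certified plans is to abstract the family into a qualitative numerical planning (QNP) problem [Srivastava et al., 2011]. Bonet and Geffner [2018] showed that solutions of a sound QNP abstraction solve the concrete instances. If features are unrestricted, the distance to the goal always gives an abstraction [Bonet and Geffner, 2020], so the reach of the approach depends on the features allowed. Bonet et al. [2019] learn abstractions from a pool that has two kinds of numerical features, cardinalities and distances.

Cui et al. [2021] gave an abstraction framework in the situation calculus in which numerical features can be counting terms $\#\bar y.\varphi$. Building on it, Cui et al. [2022] derived a sufficient condition for soundness and implemented it with a first-order theorem prover. They assume that refinements contain no iteration and that numerical effects are ±1. They check an increment by showing that one object enters the counted set and none leaves it. Abstractions with unit effects were developed further as bounded QNPs [Cui et al., 2023; Dong et al., 2025]. These works verify or construct abstractions. We know of no earlier lower bound on the size of the effects that an abstraction needs.

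In this paper, we show that the restriction to unit effects already excludes navigation, and that no richer logic for $\varphi$ repairs this. For every minor-closed class of maps, we determine the size of the effects that a sound and solvable counting abstraction with iteration-free refinements needs on maps with $n$ vertices.

| Minor-closed class | Example | Optimal size of effects |
|---|---|---|
| omits a theta graph | outerplanar graphs | $1$ |
| has all theta graphs, omits a series-parallel graph | pathwidth at most 3 | $2$ |
| has all series-parallel graphs, omits some graph | planar graphs | $n^{\Theta(1/\alpha)}$ |
| all graphs | | $\Theta(n)$ |

Here $\alpha$ is a sufficiently large bound on the total number of counted variables. We then show that checking effects one object at a time is a further loss, since it rules out every abstraction of a problem that does have a ±1 abstraction.

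The lower bounds count orbits modulo an integer, a standard device, and use recursive diamond graphs, familiar from metric embeddings [Newman and Rabinovich, 2003]. They require that features cannot tell symmetric locations apart. For the upper bounds, Proposition 5 adapts the technique of contracting to invariant minors from work on the symmetries of minor-free graphs [Grohe et al., 2020a; 2020b].

## 2 Preliminaries

### 2.1 Graphs and Minors

Graphs are finite, simple and undirected. A minor-closed class is *proper* if it omits some graph. A graph is *series-parallel* if it is a subgraph of a graph built from single edges by series and parallel composition of two-terminal graphs. We write $F\cdot F'$ for series composition.

For $p,q\ge2$, let $D(p,q,0)$ be an edge between a source and a sink. Let $D(p,q,r+1)$ be the parallel composition of $p$ *branches*, each a series composition of $q$ copies of $D(p,q,r)$. The $q-1$ vertices at which consecutive copies in a branch meet are its *junctions*. For $r\ge1$, the graph $D(p,q,r)$ has at most $(pq)^r$ vertices, and its terminals are at distance $q^r$.

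The *theta graphs* are the graphs $D(p,q,1)$. We abbreviate $D(2,2,r)$ to $D_r$. With terminals preserved, $D_{r+1}$ has as minors $D_r$ and the series and parallel compositions of two copies of $D_r$. By induction, every series-parallel graph is a minor of some $D_r$.

The graph $B(p,q)$ has $q$ independent layers of $p$ vertices each. Consecutive layers are completely joined, a source is adjacent to the first layer, and a sink is adjacent to the last.

We use three known facts.

- **(F1)** For every proper minor-closed class there is an integer $c\ge1$ such that each member with $N$ vertices has at most $cN$ edges [Mader, 1967].
- **(F2)** A minor-closed class that omits a planar graph has bounded treewidth [Robertson and Seymour, 1986].
- **(F3)** In a rooted tree decomposition, the bags meeting a connected vertex set $X$ form a subtree, whose root we call the *top* of $X$. If $X$ meets a bag below a node $\tau$ and avoids the bag of $\tau$, then its top is strictly below $\tau$.

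### 2.2 Counting Abstractions

We write HL and LL for high-level and low-level.

**Definition 1.** For a class $\mathcal M$ of graphs, an *instance* of $Nav(\mathcal M)$ is a triple $(G,a,b)$, where $G=(V,E)\in\mathcal M$ is connected and $a\ne b$ are vertices. A *state* $(G,a,b,v)$ also gives the location $v$ of the agent. An LL action moves the agent along an edge. Initially $v=a$, and the goal is $v=b$. We put $n=|V|$.

**Definition 2.** A *query* of arity $k\ge1$ assigns to each state a subset of $V^k$, in a way preserved by isomorphisms of states. Its cardinality is a *counting feature* of arity $k$. A *Boolean feature* is an isomorphism-invariant property of states.

Every term $\#\bar y.\varphi$ with $\bar y$ ranging over locations is a counting feature. The formula $\varphi$ may use transitive closure, nested counting, fixed points or second-order quantifiers.

A *QNP* has finitely many Boolean variables and *counters*, the latter with values in $\mathbb N$. Its initial condition, goal and action preconditions are conjunctions of Boolean literals and tests $x=0$ or $x>0$. An action sets some Boolean variables, strictly increases some counters, strictly decreases some counters that its precondition requires to be positive, and changes nothing else. The amounts are unspecified.

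A *qualitative state* gives the Boolean values and says which counters are zero. A *policy* maps qualitative states to actions. It *solves* the QNP if, from every valuation satisfying the initial condition, every trajectory that follows it uses applicable actions and reaches the goal.

An *abstraction* of $Nav(\mathcal M)$ is a QNP with a refinement mapping $m$. The mapping sends Boolean variables to Boolean features, counters to counting features, and HL actions to iteration-free Golog programs, whose tests may use any queries and features. Thus some constant $\ell\ge1$ bounds the number of moves made by one refinement. A state is *reachable* if a sequence of refinements leads to it from an initial state.

**Definition 3.** An abstraction is *sound* if:

1. the features of every initial state satisfy the HL initial condition;
2. in every reachable state, $m(A)$ is executable iff the precondition of $A$ holds;
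3. every execution of $m(A)$ from a reachable state changes the features as $A$ prescribes;
4. in every reachable state that satisfies the HL goal, the agent is at $b$.

It is *adequate* if it is sound and its QNP is solvable.

These are the conditions of Corollary 1 of Cui et al. [2022], required only in reachable states and with arbitrary amounts allowed. The soundness notion of Bonet and Geffner [2018] is also covered, since a refinement can test which moves have the prescribed effect.

**Definition 4.** The *total arity* $\alpha$ of an abstraction is the sum of the arities of its counting features. Its *step size* $\sigma(n)$ is the largest change of a counter in one execution of a refinement from a reachable state with at most $n$ vertices.

Effects are ±1 exactly when the step size is at most 1 for all $n$.

**Example 1.** Let $x$ count the vertices that are closer to $b$ than the agent is. Take the goal $x=0$ and one HL action, which requires $x>0$ and decreases $x$. Refine it by a move to a neighbor closer to $b$. This abstraction is adequate for all graphs, with $\alpha=1$ and $\sigma(n)\le n$.

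## 3 Lower Bounds

In this section, we show that symmetric maps force large effects. We fix an adequate abstraction and a policy that solves its QNP. In a two-terminal graph, $a$ is the source and $b$ is the sink.

**Proposition 1.** *Every instance has a* run*: a sequence of states $s_0,\dots,s_T$ from the initial state to a state satisfying the HL goal, in which each step executes a refinement and the feature vectors are pairwise distinct. Moreover, $T\ge \mathrm{dist}(a,b)/\ell$.*

*Proof.* Execute the refinements of the policy's actions until the HL goal holds. By soundness, the feature vectors form a trajectory of the policy. So the process stops, and it stops with the agent at $b$. If a vector occurred twice, repeating the segment between its occurrences would give a trajectory that never reaches the goal. ∎

This proof repeats only changes that actually occur. For step size 1, our lower bounds therefore remain valid if the policy is required to handle only unit changes, as in bounded QNPs.

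The next proposition says that a count is close to a multiple of $p$ when most of the state comes in groups of $p$.

**Proposition 2.** *Let $\Lambda$ be a group of automorphisms of a state. Let $N$ be a $\Lambda$-invariant vertex set such that every $\Lambda$-orbit outside $N$ has size divisible by $p$. Suppose that $N$ consists of at most $f$ fixed vertices and at most $r$ arrays, each with $p-1$ rows and at most $q$ columns. Suppose also that $\Lambda$ induces on $N$ exactly the independent permutations of the rows of the arrays. Then every counting feature of arity $k$ is congruent modulo $p$ to an integer of absolute value at most $(f+kq+rkq)^k$.*

*Proof.* The counted set is a union of $\Lambda$-orbits. The orbit of a tuple projects onto the orbit of each entry with fibers of equal size. So an orbit not contained in $N^k$ has size divisible by $p$.

An orbit in $N^k$ can be described entry by entry. Each entry is one of the following:

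- a fixed vertex (at most $f$ choices);
- a vertex in a row used by an earlier entry (at most $kq$ choices);
- a vertex in a given column of an unused row of a given array (at most $rq$ choices).

The size of the orbit is a product with one factor $p-1-j$ for each entry of the third kind, where $j<k$ rows of its array were used before. Modulo $p$, this factor is $-(j+1)$, which has absolute value at most $k$. Summing over all descriptions gives the bound. ∎

**Proposition 3.** *Let the abstraction have $e$ Boolean variables. Suppose that, in all states of some instance, the $t$-th counter is congruent modulo $p$ to an integer of absolute value at most $R_t$, and that*
$$\mathrm{dist}(a,b)\ \ge\ \ell\,2^e\prod_t(2R_t+1).$$
*Then some step of the run changes a counter by at least $p-2\max_tR_t$.*

*Proof.* Suppose not, and choose such a small representative for each counter in each state. In every step, the change of a counter and the change of its representative are congruent modulo $p$ and differ by less than $p$. Hence they are equal. So the $t$-th counter takes at most $2R_t+1$ values along the run, and at most $2^e\prod_t(2R_t+1)$ feature vectors occur. This contradicts Proposition 1. ∎

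The following theorem gives three lower bounds. Item 1 uses the fact that unit effects make a QNP deterministic. Items 2 and 3 use only the fact that feature vectors do not repeat.

**Theorem 1.** *Consider an adequate abstraction of $Nav(\mathcal M)$ with total arity $\alpha$.*

1. *If $\mathcal M$ contains all theta graphs, then $\sigma(n)\ge2$ for all large $n$.*
2. *If $\mathcal M$ contains all series-parallel graphs, then $\sigma(n)=\Omega(n^{1/(\alpha+1)})$.*
3. *If $\mathcal M$ contains all graphs $B(p,q)$, then $\sigma(n)=\Omega(n)$.*

*Proof.* Let $k_t$ be the arity of the $t$-th counter.

**Item 1.** Suppose that all effects are ±1, and consider the initial state of $D(q+1,q,1)$. The cyclic rotations of the branches act freely on the tuples that have an entry outside $\{a,b\}$. So each counter is either at most $2^\alpha$ or at least $q+1$. Call it *small* in the first case and *large* otherwise.

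The *type* of $q$ records the initial Boolean values, which counters are small, and the values of the small counters. There are finitely many types, so some $q$ and $q'>\ell q$ have the same type.

The instance for $q$ has $q+1$ states up to isomorphism. Its run therefore has $T\le q$ steps. Apply the same HL actions in the instance for $q'$. For $q$ steps, the large counters stay positive in both instances, and all other variables have equal values in both. By induction and soundness, each refinement is executable, and the last state satisfies the HL goal. Hence $q'\le\ell q$, a contradiction.

**Item 2.** Put $r=\alpha+1$ and consider a state of $D(p,q,r)$ with the agent at $v$. A *cell* is one of the copies of $D(p,q,j)$, $1\le j\le r$, in the recursive construction. It is *active* if it contains $v$ as a non-terminal vertex. The active cells are nested, so there are at most $r$ of them. Every vertex other than $a$ and $b$ is a junction of exactly one cell.

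Let $\Lambda$ be generated by the permutations of the branches of each cell, where in an active cell the branch containing $v$ must stay fixed. Let $N$ consist of $a$, $b$ and the junctions of the active cells.

An orbit outside $N$ is a disjoint union of sets of $p$ corresponding junctions of inactive cells. The generators of inactive cells fix $N$ pointwise. In an active cell, the junctions on the branch of $v$ are fixed, and the others form an array with $p-1$ rows and $q-1$ columns. The generators of that cell permute these rows and fix the rest of $N$. Thus Proposition 2 applies with
$$R_t=(2+rq+k_tq+rk_tq)^{k_t}.$$

We have $\prod_t(2R_t+1)=O(q^\alpha)$, independently of $p$, while $\mathrm{dist}(a,b)=q^{\alpha+1}$. Fix $q$ large enough for Proposition 3. Then $\sigma((pq)^r)\ge p-O(1)$ for all $p$. The claim follows since $\sigma$ is nondecreasing.

**Item 3.** In a state of $B(p,q)$, let $\Lambda$ consist of the permutations within layers that fix $v$. Let $N$ consist of $a$, $b$ and the layer of $v$, if there is one. Proposition 2 applies with at most three fixed vertices and at most one array, which has one column. This gives $R_t=(3+2k_t)^{k_t}$, independently of $p$ and $q$. For a large fixed $q$, Proposition 3 yields $\sigma(pq+2)\ge p-O(1)$ for all $p$. ∎

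**Example 1 cont'd.** On $B(p,q)$, a move between two layers decreases $x$ by $p$. By Item 3, no choice of features improves the worst-case step size of this abstraction by more than a constant factor.

## 4 Upper Bounds

In this section, we construct abstractions that match Theorem 1. We first study which numbers a counting feature can express, and then organize these numbers into a terminating QNP.

### 4.1 Expressible Numbers

Fix one representative of each isomorphism class of instances, and a shortest path $a=v_0,v_1,\dots,v_d=b$ in it. All constructions are made on the representative and transported by isomorphisms.

Let $\Gamma$ be the automorphism group of $(G,a,b)$. We call $i\in[0,d]$ a *position* and the orbit $O_i=\Gamma v_i$ its *layer*. The layers are disjoint, since they lie at different distances from $a$. Let $H$ be the union of the images of the path under $\Gamma$. In all our abstractions, an executable refinement moves the agent from $O_i$ to an adjacent vertex of $O_{i+1}$. Such a vertex exists whenever $i<d$.

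For a nonempty interval $I$ of positions, let $H_I$ be the subgraph of $H$ induced by its layers. Let $C_I$ be the component of $H_I$ that contains the vertices $v_i$ with $i\in I$, and let $\Gamma_I$ be the setwise stabilizer of $C_I$. In particular, $\Gamma_i=\Gamma_{\{i\}}$ is the stabilizer of $v_i$.

The components of $H_I$ are the images of $C_I$. Any element of $\Gamma$ that maps a vertex of $C_I$ into $C_I$ belongs to $\Gamma_I$. Consequently:

- $J\subseteq I$ implies $\Gamma_J\le\Gamma_I$;
- the $\Gamma_I$-orbits in $C_I$ are the sets $C_I\cap O_j$ for $j\in I$;
- the ratio $|C_I\cap O_j|/|O_j|$ is the same for all $j\in I$.

We put $P_I=\min_{j\in I}|C_I\cap O_j|$.

**Definition 5.** A number is *$k$-expressible at $i$* if it is the size of a $\Gamma_i$-invariant subset of $V^k$. It is *expressible* if this holds for a $k$ that depends only on $\mathcal M$.

Any assignment of $k$-expressible numbers to the positions of all representatives is realized by one counting feature of arity $k$. Indeed, transport the chosen set from $(G,a,b,v_i)$ to all isomorphic states, and use the empty set outside the layers. This is well defined by $\Gamma_i$-invariance.

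Appending words over $\{a,b\}$ to tuples produces disjoint copies of invariant sets. Hence a sum of at most $2^j$ numbers that are $k$-expressible is $(k+j)$-expressible. In particular, constants are expressible. Products of two expressible numbers are expressible by Cartesian products.

**Proposition 4.** *Let all sets below be $\Gamma_i$-invariant vertex sets.*

1. *If $|X_0|=1$ and $|X_{t+1}|\le\rho|X_t|$ for $t<T$ and an integer $\rho\ge1$, then every integer in $[0,|X_T|]$ is $(1+\lceil\log_2\rho\rceil)$-expressible at $i$.*
2. *If $Y_1,\dots,Y_\mu$ are disjoint and nonempty, and every integer in $[0,\max_j|Y_j|]$ is $k$-expressible at $i$, then every integer in $[0,\mu]$ is $(k+1)$-expressible at $i$.*

*Proof.* For Item 1, let $U_t=X_0\cup\dots\cup X_t$. Take $\rho$ disjoint copies of $U_0$ and of each $U_t\setminus U_{t-1}$. We claim that the unions of copies with index at most $t$ have all sizes in $[0,\rho|U_t|]$. This is clear for $t=0$. Each copy with index $t+1$ has size at most $\rho|U_t|$, so adding it extends the range of sizes without a gap.

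For Item 2, every $x\le\mu$ is the sum of some $|Y_1\cup\dots\cup Y_j|$, $j\ge0$, and a remainder of at most $\max_j|Y_j|$. ∎

**Proposition 5.** *Let $\mathcal M$ be a proper minor-closed class. For every interval $I$ and every $i\in I$, all integers in $[0,P_I^2]$ are expressible at $i$.*

*Proof.* Take $c$ from (F1). We construct a sequence of $\Gamma_i$-invariant sets $X$ that starts with $\{v_i\}$, grows by a factor of at most $1+4c^2$ in each step, and ends with a $\Gamma_I$-orbit in $C_I$. By Proposition 4(1), all integers up to $P_I$ are then expressible. Every integer up to $P_I^2$ has the form $yP_I+z$ with $y,z\le P_I$, so this suffices.

We work in $C_I$ and maintain:

- a $\Gamma_I$-orbit $O$;
- a family $\mathcal B$ of disjoint connected sets that covers $O$ and is permuted transitively by $\Gamma_I$;
- a nonempty $\Gamma_i$-invariant subfamily $\mathcal X\subseteq\mathcal B$.

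The current set is $X=O\cap\bigcup\mathcal X$. By transitivity, all members of $\mathcal B$ contain the same positive number of vertices of $O$. Initially $O=\Gamma_Iv_i$, the family $\mathcal B$ consists of its singletons, and $\mathcal X=\{\{v_i\}\}$.

If $|\mathcal B|=1$, then $X=O$ and we stop. Otherwise, since $C_I$ is connected, one of the following two cases applies.

*Case 1: two members of $\mathcal B$ are adjacent.* Let $F$ be the adjacency graph on $\mathcal B$. It is a regular minor of $G$, so its degree is at most $2c$.

*Case 2: some $\Gamma_I$-orbit $U$ outside $\bigcup\mathcal B$ is adjacent to a member.* The bipartite adjacency graph between $\mathcal B$ and $U$ is a minor of $G$. On each side all degrees are equal and positive. By (F1), the degrees on a largest side are at most $2c$.

If $|U|<|\mathcal B|$, replace $O$ by $U$, $\mathcal B$ by the singletons of $U$, and $\mathcal X$ by the singletons adjacent to the old $\mathcal X$. This multiplies $|X|$ by at most $2c$ and ends the round.

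If $|U|\ge|\mathcal B|$, let $F$ join two members of $\mathcal B$ when they have a common neighbor in $U$. To bound its degree, contract each $u\in U$ into a uniformly random adjacent member. The resulting minor on $\mathcal B$ has at most $c|\mathcal B|$ edges, and contains each edge of $F$ with probability at least $1/(2c)$. So $F$ has at most $2c^2|\mathcal B|$ edges. It is regular, so its degree is at most $4c^2$.

Whenever $F$ has been defined, we finish the round as follows. Repeatedly add to $\mathcal X$ all its $F$-neighbors, until it is a union of components of $F$. Each addition preserves invariance and multiplies $|X|$ by at most $1+4c^2$. Then merge each component of $F$ into one set, in Case 2 together with its neighbors in $U$. The merged sets are disjoint, connected and permuted transitively. They form the new $\mathcal B$, and those coming from $\mathcal X$ form the new $\mathcal X$. The merging leaves $X$ unchanged.

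Every round either decreases $|\mathcal B|$, or preserves it and enlarges $\bigcup\mathcal B$. So the process stops. ∎

### 4.2 Clocks

A number that is expressible inside an interval need not be expressible outside it. We therefore use counters that rise and then return to zero. A *reading* is a pair $(+,u)$ or $(-,u)$ with $u\in\mathbb N$. Readings are ordered by
$$(+,0)<(+,1)<\cdots<(-,1)<(-,0).$$

**Definition 6.** A *clock* on an interval $I$, of depth $K$, arity $k$ and gap $g$, assigns to each $i\in I$ readings $(h_t(i),u_t(i))$, $1\le t\le K$, such that:

1. the tuple of readings strictly increases with $i$ in lexicographic order;
2. each $u_t(i)$ is $k$-expressible at $i$;
3. each $u_t$ changes by at most $g$ between consecutive positions and is 0 at both ends of $I$.

A single position has a clock of every depth, including 0.

**Proposition 6.** *Let $I$ be partitioned into consecutive intervals $I_0,\dots,I_M$, each with a clock of depth $K$, arity $k$ and gap $g$. Let $0=\phi_0<\phi_1<\dots<\phi_{\lfloor M/2\rfloor}$ have consecutive differences at most $g$. If $\phi_{\min(j,M-j)}$ is $k$-expressible throughout $I_j$ for every $j$, then $I$ has a clock of depth $K+1$, arity $k$ and gap $g$.*

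*Proof.* On $I_j$, prefix the reading $(+,\phi_j)$ if $j\le M/2$, and $(-,\phi_{M-j})$ otherwise. The new reading increases with $j$. Its number changes by at most $g$ and is 0 on $I_0$ and $I_M$. The old numbers are 0 on both sides of each boundary. ∎

The Boolean effects of a QNP are deterministic, so a Boolean feature cannot simply report how the clock will change next. The following construction reports this through zero tests, using effects of size at most 2.

**Proposition 7.** *Fix $K$, $k$ and a nondecreasing function $g$. If every instance has a clock on $[0,d]$ of depth $K$, arity $k$ and gap $g(n)$, then there is an adequate abstraction with total arity $(2k+6)K+2$ and step size at most $\max(2,g(n))$.*

*Proof.* The Boolean variables are $h_1,\dots,h_K$ and the parity of the position. The counters are $u_t$ and $\bar u_t=n^k-u_t$ for $1\le t\le K$, together with two *banks* of $3K+1$ counters each. The counter $\bar u_t$ counts the complement of the set counted by $u_t$. The bank counters count subsets of $\{a,b\}$.

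At position $i$, bank $i\bmod 2$ holds bits. For each $t$, one bit gives $h_t(i+1)$, and two bits say whether $u_t$ will rise, fall or stay. The last bit, called *stop*, is 1 iff $i=d$, and in that case the other bits are 0. Every counter in the other bank has value 2.

In the step from $i$ to $i+1$, all counters of the first bank increase and all counters of the other bank decrease, each by at most 2. So the qualitative state at $i<d$ determines all qualitative effects of the step.

The HL initial condition is empty. The goal says that both stop counters are positive, which holds at position $i$ iff $i=d$. For each non-goal qualitative state we introduce one action with that state as its precondition.

- If the state occurs at a position of some instance, the action is *regular*. It has the effects just described. Its refinement tests the precondition and moves to the next layer.
- Otherwise, the action increases both stop counters, and its refinement is a test that always fails.

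In every reachable state the agent is in a layer, so the abstraction is sound.

Consider the policy that chooses the unique applicable action. An action that is not regular reaches the goal at once. Each regular action has a *level* $t$, the first index whose reading changes. It preserves $h_s,u_s,\bar u_s$ for $s<t$, and it does one of three things: it switches $h_t$ from $+$ to $-$, it keeps $h_t=+$ and decreases $\bar u_t$, or it keeps $h_t=-$ and decreases $u_t$.

Suppose that a trajectory never reaches the goal, and let $t$ be the least level that occurs infinitely often. From some point on, only actions of level $t$ change $h_t$, $u_t$ or $\bar u_t$. Then $h_t$ is eventually constant. After that, one of $u_t,\bar u_t$ decreases infinitely often and never increases, which is impossible. ∎

### 4.3 The Classification

We need one more tool for classes that omit a series-parallel graph. An interval $I$ *carries* a two-terminal graph if $C_I$ contains a minor model of it in which the source set contains $v_{\min I}$ and the sink set contains $v_{\max I}$. A single position carries nothing, and every longer interval carries $D_0$. If two consecutive intervals carry $D_s$, their union carries $D_s\cdot D_s$.

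**Proposition 8.** *Suppose that $H$ has treewidth at most $w$ and that $I$ does not carry $D_{s+1}$. Let $W\subset I$ contain neither end of $I$ and consist of $2(w+2)$ consecutive intervals that each carry $D_s$. Then there is $j\in W$ such that $|\Gamma_iv_j|\le w(w+1)$ holds for all $i\in I$ before $W$, or holds for all $i\in I$ after $W$.*

*Proof.* Pair up the intervals to obtain $w+2$ intervals that carry $D_s\cdot D_s$.

*Step 1: one of these intervals $J$ and some $j\in W$ satisfy $|\Gamma_Jv_j|\le w+1$.*

Take a rooted tree decomposition of $H$ of width at most $w$, and let $\pi=\{v_j:j\in W\}$. Among the images of $\pi$ under $\Gamma$, choose one whose top $\tau$ is deepest. After applying an automorphism to the decomposition, we may assume that it is $\pi$. Let $Z$ be the bag of $\tau$.

Since $|Z|\le w+1$, one of the $w+2$ intervals, say $J$, has no vertex of $Z$ in its layers. The connected set $C_J$ meets $\pi$ and avoids $Z$, so by (F3) its top is strictly below $\tau$. For every $\gamma\in\Gamma_J$, the path $\gamma\pi$ meets $C_J$. By (F3) and the choice of $\tau$, it also meets $Z$.

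So some $z\in Z$ lies on $\gamma\pi$ for at least a $1/(w+1)$ fraction of the elements $\gamma\in\Gamma_J$. If $O_j$ is the layer of $z$, this fraction equals $1/|\Gamma_Jv_j|$.

*Step 2: let $L$ and $R$ be the parts of $I$ before and after $J$. Then $C_J$ has at most $w$ images under $\Gamma_L$, or at most $w$ images under $\Gamma_R$.*

Suppose not. In $H_I$, contract every component of $H_L$, $H_J$ and $H_R$ to a vertex. Take a rooted tree decomposition of the result of width at most $w$. Among the components of $H_L$ and $H_R$, choose one whose top $\tau$ is deepest. By symmetry between $L$ and $R$, and after applying an automorphism, we may assume that it is $C_L$. Let $Z$ be the bag of $\tau$.

Choose $w+1$ elements $\gamma\in\Gamma_L$ with distinct images $\gamma C_J$. Each $\gamma C_J$ is adjacent to $C_L$ and to $\gamma C_R$. If $\gamma C_J\notin Z$, its top is strictly below $\tau$, and then $\gamma C_R\in Z$ by the choice of $\tau$. Since $|Z\setminus\{C_L\}|\le w$, two of the chosen elements satisfy $\gamma_1C_R=\gamma_2C_R$. Thus $\delta=\gamma_1^{-1}\gamma_2$ fixes $C_L$ and $C_R$ and moves $C_J$.

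Take the model of $D_s\cdot D_s$ in $C_J$ and its image under $\delta$. They are disjoint. Both source sets are adjacent to $C_L$, and both sink sets are adjacent to $C_R$. Merging the source sets with $C_L$ and the sink sets with $C_R$ shows that $I$ carries $D_{s+1}$, a contradiction.

*Step 3.* Suppose that $C_J$ has at most $w$ images under $\Gamma_L$. Then
$$|\Gamma_Lv_j|\le[\Gamma_L:\Gamma_L\cap\Gamma_J]\cdot|\Gamma_Jv_j|\le w(w+1).$$
Every $i\in I$ before $W$ lies in $L$, so $\Gamma_i\le\Gamma_L$. The case of $\Gamma_R$ is symmetric. ∎

In the following theorem, Item 1 expresses the exact distance to the target, while Items 2 and 3 construct clocks.

**Theorem 2.** *Let $\mathcal M$ be a minor-closed class.*

1. *If $\mathcal M$ omits a theta graph, then $Nav(\mathcal M)$ has an adequate abstraction with one counter and step size at most 1.*
2. *If $\mathcal M$ omits a series-parallel graph, then it has one with step size at most 2.*
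3. *If $\mathcal M$ is proper, then for every $K\ge1$ it has one with total arity $O(K)$ and step size at most $\max(2,n^{2/K})$. The hidden constant depends only on $\mathcal M$.*

*In each case the features and tests can be chosen computable in polynomial time.*

*Proof.* **Item 1.** Let $D(p,q,1)\notin\mathcal M$, and call a position $j$ *thin* if $|O_j|<p$. The positions $0$ and $d$ are thin.

Suppose that an interval $J$ of $q-1$ positions has no thin position. A uniformly random image of $\{v_j:j\in J\}$ contains a given vertex with probability at most $1/p$. So every set that separates the first layer of $H_J$ from the last has at least $p$ vertices. By Menger's theorem there are $p$ disjoint paths between these layers, each with at least $q-1$ vertices. The layers before $J$ induce a connected subgraph of $H$ that is adjacent to every vertex of the first layer of $J$, and likewise on the other side. This gives $D(p,q,1)$ as a minor, a contradiction.

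Hence the number $\mu$ of thin positions satisfies $d\le q\mu$. Proposition 4(2), applied to the thin layers, shows that all integers up to $\mu$ are expressible at every position. By summing $q$ of them, so are all integers up to $d$. Use the QNP of Example 1, with $x=d-i$ at position $i$ and a refinement that moves to the next layer.

**Item 2.** The class omits some $D_S$. This graph is planar, so by (F2) the class has treewidth at most some $w$. We prove by induction on $s$ that every interval that does not carry $D_s$ has a clock of depth $3s$ and gap 1, with arity depending only on $w$. Proposition 7 with $s=S$ then gives the claim.

For $s=0$, the interval is a single position. Now suppose that $I$ does not carry $D_{s+1}$. Remove the two ends of $I$. From what remains, repeatedly cut off the shortest prefix that carries $D_s$. Group these prefixes into *windows* of $2(w+2)$ each, and call the rest the *leftover*.

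A shortest prefix splits into its last position and an interval that does not carry $D_s$. So each window, and also the leftover, is a union of at most $4(w+2)$ consecutive intervals that do not carry $D_s$. Call a window *left-visible* if the first alternative of Proposition 8 holds for it, and *right-visible* otherwise.

Cut $I$ into *pieces* immediately before each left-visible window. Cut each piece into *subpieces* immediately after each right-visible window that does not end the piece. We apply Proposition 6 three times, always with $\phi_x=x$.

- A subpiece contains at most two windows. So it consists of at most $12(w+2)+2$ intervals that do not carry $D_s$. Constants are expressible, so it has a clock of depth $3s+1$.
- Number the subpieces of a piece from 0. A position $i$ in subpiece $j$ lies after $j$ right-visible windows. These supply $j$ disjoint $\Gamma_i$-orbits of size at most $w(w+1)$. By Proposition 4(2), all integers up to $j$ are expressible at $i$. So the piece has a clock of depth $3s+2$.
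- Number the pieces $0,\dots,M$. A position in piece $j$ lies before $M-j$ left-visible windows. In the same way, all integers up to $M-j$ are expressible there. So $I$ has a clock of depth $3s+3$.

**Item 3.** Put $\beta=n^{1/K}$. We prove by induction on $s$ that every interval whose layers all have size at least $n/\beta^s$ has a clock of depth $s$ and gap $\beta^2$, with arity depending only on $\mathcal M$. For $s=K$ this covers $[0,d]$, and Proposition 7 gives the claim.

For $s=0$ there is no such interval, since $|O_j|<n$. Suppose that all layers of $I$ have size at least $n/\beta^{s+1}$. Call $j\in I$ *light* if $|O_j|<n/\beta^s$, and let $\mu$ be the number of light positions. Partition $I$ into the light positions and the maximal intervals without one. There are at most $2\mu+1$ parts, and each has a clock of depth $s$. For Proposition 6, it suffices to find $\phi_0,\dots,\phi_\mu$ that are expressible throughout $I$.

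Let $Y_1,\dots,Y_\mu$ be the sets $C_I\cap O_j$ with $j$ light. They are disjoint and $\Gamma_I$-invariant. A light layer is less than $\beta$ times as large as the smallest layer of $I$, so each $Y_x$ has size less than $\beta P_I$.

- If $P_I\le\beta$, take $\phi_x=|Y_1\cup\dots\cup Y_x|$. Consecutive differences are less than $\beta^2$.
- If $P_I>\beta$, each $Y_x$ has size less than $P_I^2$. By Propositions 5 and 4(2), we may take $\phi_x=x$.

**Polynomial time.** Graphs that exclude a fixed minor can be canonically labeled in polynomial time [Grohe, 2017]. This extends to marked vertices, since marks can be encoded by pendant leaves. Use the canonical form of $(G,a,b)$ as the representative and its lexicographically first shortest path. Isomorphism tests give $H$ and the orbits of each $\Gamma_i$ on $V^k$.

Whether an interval carries $D_s$ is a rooted minor test for a fixed graph, which takes polynomial time [Robertson and Seymour, 1995]. All other choices above depend only on components and orbit sizes, so all counter values can be computed. A union of orbits of the required size is found by dynamic programming over the canonically ordered orbits, since all sizes are at most $n^k$. ∎

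Combining Theorems 1 and 2 with Example 1 gives the classification.

**Corollary 1.** *For a minor-closed class $\mathcal M$, the problem $Nav(\mathcal M)$ has an adequate abstraction with:*

1. *step size at most 1 iff $\mathcal M$ omits a theta graph;*
2. *step size $n^{o(1)}$ iff $\mathcal M$ omits a series-parallel graph, and then step size 2 suffices;*
3. *step size $o(n)$ iff $\mathcal M$ is proper, and then step size $O(n^\varepsilon)$ suffices for every $\varepsilon>0$;*
4. *step size at most $n$ in all cases.*

## 5 Limits of the Counting Test

The system of Cui et al. [2022] replaces the statement that a count rises by one with the first-order statement that one object enters the counted set and none leaves. A count can also rise by one when many tuples enter and many leave. One might hope to avoid this by choosing other features. In this section, we show that this is not always possible.

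**Theorem 3.** *Let $c\ge1$ be an integer, and let $\mathcal M$ be the class of graphs of degree at most $4c+2$. Then $Nav(\mathcal M)$ has an adequate abstraction with one counter and step size 1. It has no adequate abstraction in which every execution of a refinement from a reachable state changes each counted set by at most $c$ tuples.*

*Proof.* The balls around $b$ are $\Gamma$-invariant, and each is at most $4c+3$ times as large as the previous one. By Proposition 4(1), all integers up to $n$ are expressible at every position. So the counter $d-i$ works as in Theorem 2(1).

For the second claim, let $p=2c+1$ and consider a run on $B(p,q)\in\mathcal M$. Its states are pairwise non-isomorphic, so at most one of them has the agent in any given layer. Let $S_t$ be the value at time $t$ of a counted set of arity $k$.

Fix a layer, and let $t<t'$ be successive times at which the agent is outside it. Then $t'\le t+2$, so the symmetric difference of $S_t$ and $S_{t'}$ has at most $2c$ tuples. It is invariant under all permutations of the layer. A tuple with an entry in the layer has at least $2c+1$ images under these permutations, so no such tuple is in the difference.

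At time 0 the agent is outside all $q$ layers. Hence $S_t$ and $S_0$ differ only in tuples over $a$, $b$ and the layer occupied at time $t$. There are at most $(p+2)^k$ of these. The number of feature vectors along the run is therefore bounded independently of $q$. For large $q$, this contradicts Proposition 1. ∎

Consider a verifier that checks increments and decrements by the one-object test and checks that all other counted sets are unchanged. By the case $c=1$, it accepts no adequate abstraction of navigation on graphs of degree at most 6, although one with ±1 effects exists.

## 6 Conclusion

In this paper, we determined how large the effects of sound and solvable counting abstractions with iteration-free refinements must be for navigation on each minor-closed class of maps. A method restricted to unit effects cannot cover navigation on all theta graphs, whatever its logic and theorem prover. Allowing effects of size 2 extends the possible coverage, and no larger constant extends it further among these classes. The obstacle is symmetry, and it disappears if the locations are ordered or if distances are admitted as primitive features.

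Our upper bounds use polynomial-time features. We have not shown that they are definable with counting and transitive closure alone, and in the third row of the table the exponent is determined only up to a constant factor. It would also be interesting to classify the classes closed under topological minors, which include the bounded-degree classes of Theorem 3.
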